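# The Price of Dependence: Optimal Prompt–Response Two-Sample Tests That Are Valid for Every Stationary Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Hallucination detectors such as ASK-NN compare the hidden states of a prompt and of its response by a two-sample test. The theory behind ASK-NN assumes independent observations, while tokens are strongly dependent. We determine the cost of removing this assumption from the null hypothesis altogether. Call a test *valid* if its false-alarm probability is at most $\alpha$ for every stationary sequence, at the given sample sizes and with no mixing or dimension condition. We prove the following for every family of alternatives, up to an absolute constant factor in the sample sizes. For equal lengths, a valid test needs as many observations as an i.i.d. test of level $e^{-1/\alpha}$. If the prompt is $1/\alpha$ times longer than the response, it needs only as many as an i.i.d. test of level $\alpha$. We also characterize all intermediate ratios. The upper bounds convert an arbitrary i.i.d. test, used as a black box. We deduce sharp detection rates for discrete and smooth distributions, including under dependent alternatives.

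## 1 Introduction

A language model that answers from retrieved evidence should stay faithful to that evidence. One way to check this is to treat the hidden states of the prompt as a reference sample and those of the response as a query sample, and to test whether the two agree. Zakharov, Oblovatny and Zaytsev (2026) propose the asymmetric nearest-neighbor test ASK-NN for this purpose. They calibrate it for independent observations, and leave dependent token-level samples and high-dimensional regimes open.

The usual remedy for dependence is to assume a mixing rate and resample blocks. For hidden states no such rate is known, so one would like to assume only stationarity. For two independent sequences this is hopeless. Let the common law be $\frac12P^{\mathbb Z}+\frac12Q^{\mathbb Z}$. With probability $1/4$ the first sequence is i.i.d. $P$ and the second is i.i.d. $Q$. Hence no test of level $\alpha$ has power above $4\alpha$ against any pair $(P,Q)$.

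A prompt and its response, however, are adjacent parts of one sequence, with a known boundary. A stationary sequence may contain abrupt changes, but it cannot favor that particular position. We show that this fact alone supports tests as sensitive as those for independent data, up to a precisely determined change of level.

The paper makes three contributions.

- **The price of stationarity for every testing problem.** With equal lengths, validity at level $\alpha$ for all stationary sequences is equivalent to validity at level $e^{-1/\alpha}$ for i.i.d. sequences. The sample sizes change only by an absolute factor, whatever the observation space and the alternatives (Theorem 3.7). At a fixed level such as $0.05$, every i.i.d. minimax rate therefore survives an arbitrarily dependent null.
- **The role of asymmetry.** We characterize valid testing for all pairs of lengths. The price falls as the prompt grows, and it disappears once the prompt is $1/\alpha$ times longer than the response (Table 1).
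- **Dependent alternatives.** Dependence of range $\tau$ under the alternative costs at most a factor $\tau$, which is necessary for close distributions. A single valid test is consistent against all changes between ergodic processes (Section 3.6).

| Null hypothesis | Lengths | Equivalent i.i.d. level | Required order of $n_2\varepsilon^2$ |
|---|---|---|---|
| i.i.d. | $n_1\ge n_2$ | $\alpha$ | $\sqrt{\nu\log(1/\alpha)}+\log(1/\alpha)$ |
| stationary | $n_1=n_2$ | $e^{-1/\alpha}$ | $\sqrt{\nu/\alpha}+1/\alpha$ |
| stationary | $n_1\ge n_2/\alpha$ | $\alpha$ | $\sqrt{\nu\log(1/\alpha)}+\log(1/\alpha)$ |

*Table 1. The prompt has length $n_1$ and the response has length $n_2$. The third column holds for every family of alternatives. The fourth is the example of Section 4.2, with $\nu$ symbols and total variation distance $\varepsilon$.*

## 2 Related works

**Nearest-neighbor and kernel tests.** The nearest-neighbor test of Henze (1988), its one-sided version ASK-NN, and the kernel test of Gretton et al. (2012) are calibrated for independent data. For time series, kernel statistics can be calibrated by a wild bootstrap (Chwialkowski et al., 2014) or without resampling (Ghoshal and Shao, 2026). These guarantees are asymptotic and restrict the dependence.

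**Inference for stationary processes.** Ryabko (2010) proved that one cannot consistently decide whether two samples come from the same process, even among B-processes. Ryabko and Ryabko (2010) showed that a change point between ergodic processes can be located if it is known to exist. For a known date, Andrews (2003) and Chernozhukov et al. (2021) compare the final segment with earlier ones. Under dependence, their levels are approximate.

**Shift tests.** The closest earlier work is the shift test of Harris (2020), developed further by Yuan and Shou (2024). It tests the independence of two series, one of them stationary, with a finite-sample level. Taking the other series to be a step function gives a valid test for our problem. Our Proposition 3.2 is a one-sided variant of Harris's counting argument, and its pathwise guarantee resembles that of Gibbs and Candès (2021). To our knowledge, the best power attainable by a valid test has not been determined before.

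**Testing by classification.** Gerber and Polyanskiy (2024) studied the classification of a batch of observations from two training samples, under the name likelihood-free hypothesis testing. They and Gerber et al. (2023) found sharp rates for several classes. That problem is an intermediate step here. Our proof of Proposition 3.4 borrows the betting viewpoint of Shekhar and Ramdas (2024), and the combination of forward and backward martingales from Aden-Ali et al. (2023).

## 3 Methods

### 3.1 Hypothesis testing problem

We observe $Z_t$, $-n_1<t\le n_2$, with values in a standard Borel space $\mathcal X$. Times $t\le0$ form the reference and times $t>0$ form the query. We assume $n_1\ge n_2\ge1$; reversing time gives the other case. Throughout,
$$n=n_1+n_2,\qquad \rho=n_2/n,\qquad 0<\alpha\le1/8,\qquad K=\rho/\alpha .$$
Thus $\alpha n=n_2/K$. All procedures may be randomized, and $Pf$ denotes $\int f\,dP$.

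The null hypothesis $H_0$ states that the observations are a segment of a stationary process $(Z_t)_{t\in\mathbb Z}$. A test is *valid* if it rejects with probability at most $\alpha$ under every such process.

Under the *alternative* $(P,Q)$, the observations are independent, with law $P$ for $t\le0$ and law $Q$ for $t>0$. Dependent alternatives are treated in Section 3.6. Fix any nonempty family $\mathcal A$ of pairs $(P,Q)$. A test *detects* $\mathcal A$ if its power is at least $3/4$ under each of them. We compare three statements.

- $\mathsf S(n_1,n_2,\alpha)$: some valid test detects $\mathcal A$.
- $\mathsf I(n_1,n_2,\delta)$: some test detects $\mathcal A$ and has level $\delta$ under every i.i.d. law.
- $\mathsf C(n_1,n_2,m)$: some classifier has both error probabilities at most $1/4$ in the following task, for every $(P,Q)\in\mathcal A$. It receives $n_1$ points from $P$, $n_2$ points from $Q$, and a batch of $\lfloor m\rfloor$ further points, all independent. It must output $0$ if the batch comes from $P$ and $1$ if it comes from $Q$.

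Each statement stays true when a sample size increases. We write $\mathsf A\rightsquigarrow\mathsf B$ if $\mathsf A$ implies $\mathsf B$ after all sample sizes in $\mathsf B$, including $m$, are multiplied by an absolute constant. The levels are unchanged, and the constant does not depend on $\mathcal X$, $\mathcal A$, $n_1$, $n_2$ or $\alpha$. We write $\leftrightsquigarrow$ if this holds in both directions.

**Lemma 3.1.** *Let $r\ge1$ be an integer. If $\mathsf I(n_1,n_2,\delta)$ holds with $\delta\le1/8$, then some test of sizes $(rn_1,rn_2)$ has i.i.d. level $\delta^{r/6}$ and Type II error at most $(3/4)^{r/2}$ on $\mathcal A$. If $\mathsf C(n_1,n_2,m)$ holds, then some classifier of sizes $(rn_1,rn_2,r\lfloor m\rfloor)$ has errors at most $(3/4)^{r/2}$.*

*Proof.* Take a majority vote over $r$ disjoint copies. Use $\mathbb P(\mathrm{Bin}(r,p)\ge r/2)\le(4p(1-p))^{r/2}$ for $p\le1/2$, and $4\delta\le\delta^{1/3}$. ∎

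### 3.2 Quota statistic and its level under $H_0$

A *detector* with window $(a,b)$ is a rule that maps $a+b$ consecutive observations to $\{0,1\}$. Let $D_s$ be its output on $Z_{s-a+1},\dots,Z_{s+b}$, with fresh randomness for each $s$. For an integer $N\ge1$, define
$$\Psi=D_0\cdot I\Big(\sum_{u=0}^{N-1}D_{-u}\le\alpha N\Big).\tag{1}$$
This test rejects if the detector fires at the true boundary and has not exceeded its quota of alarms inside the prompt. It uses $a+N-1$ reference points and $b$ query points.

**Proposition 3.2.** *The test $\Psi$ is valid for every detector. Under any law of the observations,*
$$\mathbb P(\Psi=1)\ge\mathbb P(D_0=1)-\frac1{\alpha N}\sum_{u=0}^{N-1}\mathbb P(D_{-u}=1).\tag{2}$$

*Proof.* Let $\Psi_s$ be (1) with the boundary moved to $s$. Suppose that $s$ is the last time in $\{1,\dots,N\}$ with $\Psi_s=1$. Every time $t$ in this set with $\Psi_t=1$ lies in $(s-N,s]$ and has $D_t=1$. There are at most $\alpha N$ such times, because $\Psi_s=1$. Hence $\sum_{t=1}^N\Psi_t\le\alpha N$ on every sequence. Under stationarity the terms have equal means, so $\mathbb E\Psi\le\alpha$. The bound (2) is Markov's inequality. ∎

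### 3.3 Power from a test and a classifier

By (2), we need a detector that fires at the true boundary and rarely elsewhere. An i.i.d. test suppresses alarms far from the boundary, and a classifier suppresses those near it.

**Proposition 3.3.** *$\mathsf I(n_1,n_2,\alpha)$ and $\mathsf C(n_1,n_2,\alpha n)$ together $\rightsquigarrow\mathsf S(n_1,n_2,\alpha)$, with power at least $0.9$. The level of the i.i.d. test is needed only at laws $P$ with $(P,Q)\in\mathcal A$ for some $Q$.*

*Proof.* Put $m_0=\lfloor\alpha n\rfloor$. An empty batch cannot be classified, so $m_0\ge1$. Let $\eta=1/100$. Lemma 3.1 gives an absolute integer $r$ and two procedures:

- a test $\phi$ of sizes $(rn_1,rn_2)$, with level $\eta\alpha$ and Type II error at most $\eta$;
- a classifier of sizes $(rn_1,rn_2,m)$, where $m=rm_0$, with errors at most $\eta$.

Let $\phi_s$ be the output of $\phi$ at boundary $s$. Under $(P,Q)\in\mathcal A$,
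$$\mathbb P(\phi_{-u}=1)\le\eta\alpha\qquad\text{for }u\ge rn_2,\tag{3}$$
because the whole window then lies in the reference. We construct a detector such that
$$\mathbb P(D_0=1)\ge1-5\eta,\qquad\sum_{u=0}^{N-1}\mathbb P(D_{-u}=1)\le9m+\eta\alpha N.\tag{4}$$
If $m_0>n_2$, take $D_s=\phi_s$. Then (4) follows from (3).

Otherwise let $J=\lceil n_2/m_0\rceil$, so that $rn_2\le Jm\le2rn_2$. For $1\le j\le J$, let $B_j^+$ and $B_j^-$ be the blocks of observations at times
$$(s+(j-1)m,\ s+jm]\qquad\text{and}\qquad(s-jm,\ s-(j-1)m].$$
Train the classifier on the next $rn_1$ observations to the left of these blocks and the next $rn_2$ to the right. Fixing the training data and the random seed gives a function $f:\mathcal X^m\to\{0,1\}$. Put $\Delta_j=f(B_j^+)-f(B_j^-)$ and
$$D_s=\phi_s\cdot I\Big(\sum_{i\le j}\Delta_i\ge j/2\ \text{ for all }j\le J\Big).$$

At $s=0$, the variables $1-\Delta_i$ are nonnegative and exchangeable, with mean at most $2\eta$. Their running averages form a reverse martingale. By Doob's inequality, one of these averages exceeds $1/2$ with probability at most $4\eta$. This proves the first part of (4).

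Now let $s=-u$ with $0\le u<Jm$, and put $j=\lfloor u/m\rfloor$. The first $j$ pairs of blocks lie in the reference and are independent of $f$. Given $f$, the variables $\Delta_1,\dots,\Delta_j$ are therefore independent, centered and bounded by one. Hoeffding's inequality gives $\mathbb P(D_{-u}=1)\le e^{-j/8}$. The sum over these $u$ is at most $m/(1-e^{-1/8})\le9m$. For $u\ge Jm$ we use (3), which completes (4).

Take $N=900rn$. Since $m\le r\alpha n$, (2) and (4) give power at least $1-7\eta$. The test uses at most $3rn_2$ query points and $3rn_1+N\le1803\,rn_1$ reference points. ∎

### 3.4 From a test to a classifier

When $K$ is large, Proposition 3.3 asks us to classify a batch $K$ times smaller than the query. We now extract such a classifier from any test with a sufficiently small level.

**Proposition 3.4.** *If $K\ge1$, then $\mathsf I(n_1,n_2,\rho^K/8)\rightsquigarrow\mathsf C(n_1,n_2,n_2/K)$.*

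*Proof.* Put
$$\eta=\frac1{200},\qquad\kappa=10^6K,\qquad\theta=\frac1{2\log_2(1/\rho)}\le\frac12,\qquad\omega=\frac\rho{1-\rho}\le1.$$
Then $\rho^{-\theta}=\sqrt2$ and $e^{-(\kappa+1)/\theta}\ge\rho^{6\kappa}$. Lemma 3.1 gives an absolute integer $r\ge4/\eta$ and a test $\phi$ of sizes $(rn_1,rn_2)$, with Type II error at most $\eta$ and level at most $\eta e^{-(\kappa+1)/\theta}$. Fix $(P,Q)\in\mathcal A$; the construction will not depend on this pair.

*Step 1: random labels.* A labelled point is $W=(X,L)$, where $\mathbb P(L=1)=\rho$, and $X$ has law $P$ given $L=0$ and law $Q$ given $L=1$. Let $M=2rn$.

For $x\in\mathcal X^M$ and $l\in\{0,1\}^M$, let $\Phi(x,l)$ be the rejection probability of $\phi$ on the first $rn_1$ points labelled $0$ and the first $rn_2$ points labelled $1$. Set $\Phi=0$ if there are too few of either kind. For $M$ independent labelled points, this happens with probability at most $4/r\le\eta$ by Chebyshev's inequality. Hence $\mathbb E\Phi\ge1-2\eta$.

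Let $\Phi_i(x,l_1,\dots,l_i)$ be the average of $\Phi$ over independent Bernoulli$(\rho)$ values of $l_{i+1},\dots,l_M$. The unlabelled points are i.i.d. from $(1-\rho)P+\rho Q$, so $\mathbb E\Phi_0$ is at most the level of $\phi$. By Markov's inequality, the event
$$G=\{\Phi\ge1/2,\ \ \Phi_0\le e^{-(\kappa+1)/\theta}\}$$
has probability at least $1-5\eta$.

*Step 2: betting on the labels.* Put $e_i=\frac12+\frac12\Phi_i/\Phi_0$. If $\Phi_0=0$, then $\Phi(x,\cdot)$ vanishes identically, and we put $e_i=1$. We have $e_0=1$ and $e_i\ge1/2$. On $G$,
$$\theta\log e_M\ge\kappa+1-\theta\log4\ge\kappa.$$

Let $y_i$ be the value that $e_i/e_{i-1}$ takes when $l_i=1$. The ratio has mean one over a Bernoulli$(\rho)$ label. Therefore $0<y_i\le1/\rho$, and its value for $l_i=0$ is $1-\omega(y_i-1)$. The number $h_i=y_i^\theta-1$ lies in $(-1,1)$ and depends only on $x$ and $l_1,\dots,l_{i-1}$. It satisfies
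$$\theta\log y_i=\log(1+h_i)\le h_i-h_i^2/4,$$
$$\theta\log\big(1-\omega(y_i-1)\big)\le-\omega\theta\big((1+h_i)^{1/\theta}-1\big)\le-\omega(h_i+h_i^2/2).$$
The last step holds because $p\mapsto(z^p-1)/p$ is nondecreasing for $z>0$, and $1/\theta\ge2$.

For $|h|\le1$, define
$$g(h,1)=h-h^2/8,\qquad g(h,0)=-\omega(h+h^2/8),\qquad q(h,l)=\omega^{1-l}h^2.$$
Then $g\le1$ and $g^2\le2q$, and the two inequalities above give
$$g(h_i,l_i)\ge\theta\log(e_i/e_{i-1})+q(h_i,l_i)/8.\tag{5}$$

Let $i^*$ be the first $i$ with $\sum_{j\le i}g(h_j,l_j)\ge\kappa$, or $M$ if there is none. Put $f_i=h_iI(i\le i^*)$, which still depends only on $x$ and $l_1,\dots,l_{i-1}$. Let $\Gamma=\sum_{i\le M}g(f_i,l_i)$. The stopping rule gives $\Gamma\le\kappa+1$. Summing (5) up to $i^*$ gives $\Gamma\ge-1+\frac18\sum_iq(f_i,l_i)$, and also $\Gamma\ge\kappa$ on $G$. Consequently,
$$\sum_{i\le M}g(f_i,l_i)^2\le16(\kappa+2),\qquad\mathbb E(\kappa+1-\Gamma)\le1+5\eta(\kappa+2).\tag{6}$$

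*Step 3: averaging the bets into one function.* For $f:\mathcal X\to[-1,1]$, put
$$H(f)=\mathbb E\,g(f(X),L)=\rho\Big[Qf-Pf-\tfrac18(Pf^2+Qf^2)\Big].$$
This functional is concave.

Take $2M$ independent labelled points $W_t=(X_t,L_t)$. For $M<t\le2M$, consider the injections $\iota:\{1,\dots,M\}\to\{1,\dots,t\}$ whose range contains $t$. Write $\operatorname{avg}_\iota$ for the average over them. Let $F_{t,\iota}(z)$ be the value of $f_{\iota^{-1}(t)}$ on $(W_{\iota(1)},\dots,W_{\iota(M)})$ after $X_t$ is replaced by $z$. This value does not use $L_t$, so the function $F_{t,\iota}$ is determined by $W_1,\dots,W_{t-1}$. Define
$$\xi_t=\operatorname{avg}_\iota\,g(F_{t,\iota}(X_t),L_t),\qquad\hat f=\frac1M\sum_{t=M+1}^{2M}\operatorname{avg}_\iota F_{t,\iota}.$$
The position $\iota^{-1}(t)$ is uniform, so Jensen's inequality and (6) give $\mathbb E\xi_t^2\le16(\kappa+2)/M$.

We condition $\xi_t$ in two ways. First, by concavity,
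$$\sum_t\mathbb E[\xi_t\mid W_1,\dots,W_{t-1}]=\sum_t\operatorname{avg}_\iota H(F_{t,\iota})\le MH(\hat f).$$
Second, let $\mathcal G_t$ consist of the events invariant under permutations of $W_1,\dots,W_t$. These $\sigma$-fields decrease in $t$, and $\xi_t$ is $\mathcal G_{t-1}$-measurable. Averaging over permutations gives $\mathbb E[\xi_t\mid\mathcal G_t]=U_t/M$, where $U_t$ is the average of $\Gamma$ over all ordered $M$-tuples of distinct points among $W_1,\dots,W_t$.

The sums
$$\sum_t\big(\xi_t-\mathbb E[\xi_t\mid W_1,\dots,W_{t-1}]\big)\qquad\text{and}\qquad\sum_t\big(\xi_t-\mathbb E[\xi_t\mid\mathcal G_t]\big)$$
consist of forward and backward martingale differences, respectively. Each has second moment at most $16(\kappa+2)$. Hence
$$MH(\hat f)\ge\frac1M\sum_tU_t-R,\qquad\text{where }\mathbb E|R|\le8\sqrt{\kappa+2}.$$
Since $U_t\le\kappa+1$ and $\mathbb EU_t=\mathbb E\Gamma$, (6) and Markov's inequality yield
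$$\mathbb P\big(MH(\hat f)<\kappa/2\big)\le\frac2\kappa\Big(1+5\eta(\kappa+2)+8\sqrt{\kappa+2}\Big)<0.1.$$
Put $\gamma=\kappa/(4rn_2)$. With probability at least $0.9$, we have
$$\mu:=Q\hat f-P\hat f\ \ge\ \gamma+\tfrac18(P\hat f^2+Q\hat f^2).\tag{7}$$
In particular, $\gamma\le2$.

*Step 4: classification.* Draw the $2M$ labels at random, and fill in the points from training samples of sizes $8rn_1$ and $8rn_2$. By Chebyshev's inequality, these samples suffice except with probability $\eta$.

Let $m=\lceil4000/\gamma\rceil$. As $\gamma\le2$, this is at most an absolute multiple of $n_2/K\le n_2$. Compute the mean of $\hat f$ on $m$ fresh points from $P$, on $m$ fresh points from $Q$, and on the batch of $m$ points. Assign the batch to the sample with the nearer mean.

On the event (7), the variances of $\hat f$ under $P$ and $Q$ are at most $8\mu$. Each empirical mean then deviates from its expectation by $\mu/4$ or more with probability at most $128/(m\gamma)$. If none does, the answer is correct. The total error is at most $\eta+0.1+384/4000<1/4$. ∎

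### 3.5 Lower bounds and the price of stationarity

We now show that every valid test contains a classifier for small batches.

**Proposition 3.5.** *$\mathsf S(n_1,n_2,\alpha)$ implies $\mathsf C(n_1,n_2,11\alpha n)$.*

*Proof.* Let $\Psi$ be a valid test that detects $\mathcal A$, and fix $(P,Q)\in\mathcal A$. For $0\le u\le n_2$, let $\pi(u)$ be its rejection probability under $P^{n_1+u}\otimes Q^{n_2-u}$.

Form a sequence of independent points by alternating $2n_1$ draws from $P$ with $n_2$ draws from $Q$. Shift it by a uniform phase modulo $2n_1+n_2$. The result is stationary, and each of the laws above appears at its own phase. Validity gives
$$\sum_{u=0}^{n_2}\pi(u)\le\alpha(2n_1+n_2)\le2\alpha n.\tag{8}$$
Since $\pi(0)\ge3/4$, we have $\alpha n\ge3/8$. Therefore $m=\lceil8\alpha n\rceil\le11\alpha n$.

If $m>n_2$, apply $\Psi$ to the $P$-sample followed by $n_2$ batch points. The two errors are at most $\alpha$ and $1/4$.

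If $m\le n_2$, draw $u$ uniformly from $\{1,\dots,m\}$. Apply $\Psi$ to the $P$-sample, followed by $u$ batch points and then $n_2-u$ points of the $Q$-sample. A batch from $Q$ gives output $1$ with probability $\pi(0)\ge3/4$. By (8), a batch from $P$ does so with probability at most $2\alpha n/m\le1/4$. ∎

**Proposition 3.6.** *If $K\ge1$, then $\mathsf C(n_1,n_2,n_2/K)\rightsquigarrow\mathsf I(n_1,n_2,e^{-K})$.*

*Proof.* Use Lemma 3.1 to reduce the errors to $1/100$, with batch size $m\le rn_2/K$. Train the classifier once to obtain $f$. Take $J=\lceil8K\rceil$ fresh batches $B_j^-$ from the reference and $J$ fresh batches $B_j^+$ from the query. This uses at most $9rn_2$ further points on each side. Reject if
$$\sum_{j\le J}\big(f(B_j^+)-f(B_j^-)\big)\ge J/2.$$
Under any i.i.d. law, Hoeffding's inequality given $f$ bounds the level by $e^{-J/8}\le e^{-K}$. On $\mathcal A$, Markov's inequality bounds the Type II error by $4/100$. ∎

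These propositions combine into the main result.

**Theorem 3.7.** *For every family $\mathcal A$, all $n_1\ge n_2$ and all $\alpha\le1/8$, the following hold.*

*(a) For arbitrary lengths,*
$$\mathsf S(n_1,n_2,\alpha)\ \leftrightsquigarrow\ \big[\,\mathsf I(n_1,n_2,\alpha)\ \text{ and }\ \mathsf C(n_1,n_2,\alpha n)\,\big].$$

*(b) In terms of i.i.d. testing alone,*
$$\mathsf I(n_1,n_2,\alpha\rho^{\rho/\alpha})\ \rightsquigarrow\ \mathsf S(n_1,n_2,\alpha)\ \rightsquigarrow\ \mathsf I(n_1,n_2,\alpha e^{-\rho/\alpha}).$$

*(c) If $n_1=n_2$, then*
$$\mathsf S(n_1,n_2,\alpha)\ \leftrightsquigarrow\ \mathsf I(n_1,n_2,e^{-1/\alpha}).$$

*(d) If $n_2\le\alpha n$, then*
$$\mathsf S(n_1,n_2,\alpha)\ \leftrightsquigarrow\ \mathsf I(n_1,n_2,\alpha).$$

*Proof.* Multiplying both lengths by a constant leaves $\rho$ and $K$ unchanged, so the implications can be composed.

Every i.i.d. sequence is stationary, so $\mathsf S(n_1,n_2,\alpha)$ implies $\mathsf I(n_1,n_2,\alpha)$. Part (a) now follows from Propositions 3.3 and 3.5.

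If $n_2\le\alpha n$, an i.i.d. test of level $\alpha$ is itself the required classifier, with the batch in place of the query. Thus (a) gives (d).

For the left implication in (b), use (d) when $K\le1$. When $K>1$, use Proposition 3.4 and (a). For the right implication, suppose first that $e^{-K}\ge\alpha$. Then $\alpha e^{-K}\ge\alpha^2$, and Lemma 3.1 applies. Otherwise $K>2$, and Propositions 3.5 and 3.6 give a test of level $e^{-K}<1/8$. Lemma 3.1 improves this to $e^{-2K}\le\alpha e^{-K}$.

For (c), put $\rho=1/2$ in (b). We have $e^{-1/\alpha}\le\alpha2^{-1/(2\alpha)}$ and $(\alpha e^{-1/(2\alpha)})^2\le e^{-1/\alpha}$, so Lemma 3.1 finishes the proof. ∎

**Remark 3.8.** The constructions use only the given test, the lengths and $\alpha$. They never use $\mathcal A$. Thus the converted test detects every pair that the original test detects.

The lower bounds do not rely on exotic processes. In Proposition 3.5, let the phase pause at each step with a small probability. This gives a geometrically mixing hidden Markov process with finitely many hidden states. Its law on the observed window converges to the periodic one in total variation as that probability tends to zero. So (8), and with it the theorem, holds even if validity is required only for such processes.

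### 3.6 Dependent alternatives and consistency

A *dependent alternative* for $\mathcal A$ is any sequence with marginals $P$ for $t\le0$ and $Q$ for $t>0$, where $(P,Q)\in\mathcal A$. Let $\beta(\tau)$ be its mixing coefficient. This is the supremum over $t$ of the total variation distance between the joint law of $(Z_u)_{u\le t}$ and $(Z_u)_{u\ge t+\tau}$ and the product of their laws.

**Proposition 3.9.** *Let $\tau\ge1$ be an integer.*

*(i) Suppose a valid test of sizes $(n_1,n_2)$ has power at least $p$ on $\mathcal A$. Applied to $(Z_{\tau t})_{-n_1<t\le n_2}$, it remains valid, and has power at least $p-n\beta(\tau)$ under every dependent alternative.*

*(ii) Suppose $\mathrm{TV}(P,Q)\le1/8$ on $\mathcal A$. If a valid test of sizes $(\tau n_1,\tau n_2)$ has power at least $7/8$ under all dependent alternatives with $\beta(\tau)=0$, then $\mathsf S(n_1+1,n_2,\alpha)$ holds.*

*Proof.* (i) Thinning preserves stationarity. Under a dependent alternative, induction on the coordinates shows that the thinned sample is within $n\beta(\tau)$ of $P^{n_1}\otimes Q^{n_2}$ in total variation.

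(ii) Given $(Y_j)_{-n_1\le j\le n_2}$, draw $v$ uniformly from $\{0,\dots,\tau-1\}$ and apply the test to $Z_t=Y_{\lceil(t-v)/\tau\rceil}$. If $Y$ is stationary, so is $Z$. The new test is therefore valid.

Let $Y$ follow the alternative $(P,Q)$. Replace $Z_1,\dots,Z_v$, which all equal $Y_0$, by a variable of law $Q$ that is maximally coupled with $Y_0$ and independent of the other $Y_j$. For each fixed $v$, this gives a dependent alternative with $\beta(\tau)=0$. The replacement changes the sequence with probability at most $1/8$, so the power is at least $3/4$. ∎

Proposition 3.3 supplies power $0.9>7/8$. For close pairs, dependence of range $\tau$ therefore multiplies the optimal lengths by a factor of order exactly $\tau$. The user need not know $\tau$: one thins as much as the available lengths allow, and insufficient thinning affects only the power.

Consistency needs no mixing at all. The next statement combines the test of Harris (2020) with the distributional distance used by Ryabko and Ryabko (2010).

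**Proposition 3.10.** *There are valid tests, one for each $n_1\ge n_2\ge2$, with the following property. Let $(Z_t)_{t\le0}$ and $(Z_t)_{t>0}$ be halves of stationary ergodic processes with laws $\mathbf P\ne\mathbf Q$, coupled arbitrarily. Then almost surely the tests reject for all large $n_2$.*

*Proof.* Choose indicators $h_1,h_2,\dots$ of cylinder sets whose expectations determine a stationary law. Let $w=\lfloor n_2/2\rfloor$. For a time interval $B$ of length $w$, let $A_j(B)$ be $1/w$ times the sum of all translates of $h_j$ whose coordinates lie in $B$. Put
$$V_s=\sum_j2^{-j}\big|A_j((s,s+w])-A_j((s-w,s])\big|,\qquad\hat p=\frac{\#\{|s|\le w:V_s\ge V_0\}}{w+1}.$$
Theorem 2 of Harris (2020) states that, for any stationary real sequence $(V_s)$, this numerator is at most $i$ with probability at most $i/(w+1)$. Rejecting when $\hat p\le\alpha$ is therefore valid.

Under the alternative, apply the ergodic theorem forwards and backwards from time $0$. For each $j$, the centered partial sums of $h_j$ of length at most $2w$ are uniformly $o(w)$, almost surely. Hence
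$$\max_{|s|\le w}\big|V_s-(1-|s|/w)\,\Delta\big|\to0,\qquad\Delta=\sum_j2^{-j}|\mathbf Ph_j-\mathbf Qh_j|>0.$$
Only $o(w)$ shifts can then satisfy $V_s\ge V_0$, so $\hat p\to0$. ∎

## 4 Applications

### 4.1 ASK-NN with a long prompt

For a long prompt, (1) can be used directly. Let the detector be ASK-NN on a window $(a,b)$, calibrated by label shuffling at level $\delta$. Suppose it has power $p$ under $(P,Q)$. Then $\Psi$ is valid in every dimension and for every number of neighbors. At most $b$ of the shifted windows meet the response, so (2) gives power at least
$$p-\frac{b/N+\delta}{\alpha}.$$
The cost is $N$ evaluations of the detector.

In the limit there is no loss even in the constants. Under $(P,Q)$, outputs at distance at least $a+b$ are independent. The count in (1) thus has mean at most $b+\delta N$ and variance at most $2(a+b)N$. For any fixed $\delta<\alpha$, the loss of power tends to zero as $N/(a+b)\to\infty$.

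### 4.2 Discrete and smooth distributions

Let $\mathcal P$ be one of two classes.

- Distributions on $\nu\ge2$ symbols with all probabilities at most $2/\nu$.
- Densities on $[0,1]^d$ with $s$-Hölder norm at most $2$. In this case put $\nu=\varepsilon^{-d/s}$.

Let $\mathcal A$ consist of the pairs in $\mathcal P$ with $\mathrm{TV}(P,Q)\ge\varepsilon$, where $\varepsilon$ is sufficiently small. Constants in this subsection may depend on $d$ and $s$.

**Corollary 4.1.** *Put $\Lambda=\log(1/\alpha)+n_2/(\alpha n)$. Up to constant factors, $\mathsf S(n_1,n_2,\alpha)$ holds if and only if*
$$n_2\varepsilon^2\gtrsim\sqrt{\nu\Lambda}+\Lambda.\tag{9}$$
*The same condition determines whether a valid test of sizes $(\tau n_1,\tau n_2)$ can have power $7/8$ under all dependent alternatives with $\beta(\tau)=0$.*

*Proof.* We use two results from Table 1 of Gerber et al. (2023). Two-sample testing within $\mathcal P$, with both errors at most $\alpha$, is possible from $n'$ points per sample when
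$$n'\varepsilon^2\gtrsim\sqrt{\nu\log(1/\alpha)}+\log(1/\alpha).$$
Also, $\mathsf C(n',n',m)$ holds when $m\varepsilon^2\gtrsim1$, $n'\varepsilon^2\gtrsim\sqrt\nu$ and $mn'\varepsilon^4\gtrsim\nu$. Since $\alpha n\ge n_2/\Lambda$, (9) with a large constant gives all these conditions for $n'$ and $m$ small constant multiples of $n_2$ and $\alpha n$. Proposition 3.3 gives sufficiency.

For necessity, Theorem 3.7(b) gives an i.i.d. test of level $e^{-\Lambda}$ with $n'\lesssim n_2$ query points. We use the standard perturbations of Ingster (1987). Let $P$ be uniform, and let $Q_\sigma$ have density $1+\sum_{j\le\nu'}\sigma_j\psi_j$ with respect to $P$, where $\sigma_j=\pm1$ and $\nu'\asymp\nu$. The $\psi_j$ have disjoint supports, $P\psi_j=0$, and $P\psi_j^2=b/\nu'$ with $b\asymp\varepsilon^2$. They are supported on pairs of symbols in the discrete case, and are rescaled smooth bumps in the Hölder case. They can be chosen so that $(P,Q_\sigma)\in\mathcal A$ and $\mathrm{TV}(P,Q_\sigma)\le1/8$.

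Let $\mathcal L$ be the likelihood ratio of the uniform mixture over $\sigma$. Under the i.i.d. law $P$,
$$\mathbb E\mathcal L^2=\mathbb E_{\sigma,\sigma'}\Big(1+\frac b{\nu'}\sum_j\sigma_j\sigma_j'\Big)^{n'}\le\exp\min\Big(n'b,\ \frac{(n'b)^2}{2\nu'}\Big).$$
Cauchy–Schwarz gives $(3/4)^2\le e^{-\Lambda}\mathbb E\mathcal L^2$. Since $\Lambda\ge\log8$, the minimum is at least $\Lambda/2$, which proves (9).

For the last assertion, apply Proposition 3.9(i) to the test above, and Proposition 3.9(ii) to the family of pairs $(P,Q_\sigma)$. ∎

### 4.3 Sharpness for intermediate lengths

The two levels in Theorem 3.7(b) differ when $\alpha\ll\rho\ll1$, and neither can be improved in general. Corollary 4.1 attains the right-hand one.

For the left-hand one, let $P$ be the point mass at $0$ and let $Q$ be Bernoulli$(J/n_2)$, with $16\le J\le n_2$. Reject if the reference contains no ones and the query contains at least $J/2$. Conditioning on the total number of ones shows that the i.i.d. level is at most $\rho^{J/2}$. Chebyshev's inequality gives power at least $3/4$. For $J=2K'+2\log_2K+16$ with $K\ge1$ and $K'\ge0$, this proves $\mathsf I(n_1,n_2,\alpha\rho^{K'})$.

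On the other hand, classifying a batch of size $m$ requires $mJ/n_2\ge\mathrm{TV}(P^m,Q^m)\ge1/2$. By Proposition 3.5, $\mathsf S(Cn_1,Cn_2,\alpha)$ forces $J\ge K/(22C)$. So the exponent $K=\rho/\alpha$ cannot be replaced by any $K'=o(K)$. This is why the characterization in Theorem 3.7(a) involves classification.

## 5 Conclusion

When a query directly follows its reference, false alarms can be controlled under stationarity alone. We determined the cost of this guarantee for every family of alternatives, up to absolute constants. With equal lengths, $\log(1/\alpha)$ is replaced by $1/\alpha$ in the sample complexity. A sufficiently long prompt removes this cost.

The results have three limitations. The absolute constants are very large, and the conversion in Proposition 3.4 is not computationally efficient, although the test of Section 4.1 can be run as stated. We report no experiments. Finally, the null hypothesis requires stationarity across the boundary, which position effects or template tokens may violate even for a faithful response. Finding an efficient optimal conversion, and representations of hidden states for which this null is accurate, are natural next steps.
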